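# A Pigeonhole Proof for Finding k in Latent k-Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from a Latent $k$-Polytope (LkP) consists of perturbed points of a hidden polytope with $k$ vertices. Bhattacharyya, Kannan and Kumar (2021) proved that, under their standard assumptions, $k$ is the Interpolative Convex Rank (ICR) of the subset smoothed data matrix. The hard part is the lower bound, for which they construct $k$ disjoint caps from separating hyperplanes. This paper replaces that construction by a one-paragraph pigeonhole argument on convex weights. The argument gives the full theorem, and it still works when the assumed separation of the vertices is divided by seven. We also give short proofs of their two algorithmic theorems, on computing $k$ and on Non-negative Matrix Factorization (NMF) with unknown inner dimension.

## 1. Introduction

Topic models, mixed membership block models and clustering share a geometric description. Each observation is a perturbation of a latent point, and the latent points lie in an unknown polytope $K$ with $k$ vertices (Bhattacharyya & Kannan, 2020). A single observation may be far from $K$, but the average of any large set of observations is close to it.

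(Bhattacharyya, Kannan & Kumar, 2021), referred to below as BKK, showed that these averages determine $k$. Their main theorem (BKK, Theorem 1) says that $k$ is the least number of averages whose convex hull approximates the hull of all the averages. It is easy to see that $k$ averages suffice. To show that fewer do not, BKK proceed in four steps. They transfer the approximation from the data to $K$. They use the Separating Hyperplane Theorem to cut a cap at each vertex from a neighbourhood of $K$. They prove that every cap contains an approximating point. Finally, they prove that the caps are disjoint.

This paper counts directly, using two observations. (i) A convex combination gives more than half of its weight to at most one vertex. So, given fewer than $k$ points of $K$, some vertex gets weight at most $1/2$ from all of them. (ii) This bound passes to their convex hull, and it keeps the hull away from that vertex.

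**Contributions:** All proofs below are self-contained.

- We prove Theorem 1 of BKK by the counting argument above (see Theorem 1 and Lemma 4). Separation $\rho$ suffices in place of $7\rho$, and ICR equals $k$ on an explicit interval of tolerances.
- We prove that the thresholding algorithm of BKK finds $k$ (their Theorem 9). One estimate on the data matrix replaces their chain of singular value bounds for four matrices (see Theorem 5).
- We give a short proof of their NMF result (their Theorem 20), under the noise bound with which it is stated (see Theorem 7). The analysis in their supplement assumes a stronger bound, with $\delta^{13}$ in place of $\delta^3$.

The proof of the main theorem is complete at the end of Section 3.

## 2. Preliminaries and Problem Definition

**Notation:** We write $[n]=\{1,\dots,n\}$. The Euclidean and maximum norms of a vector are $|x|$ and $\|x\|_\infty$. A *probability vector* has non-negative entries with sum 1. A matrix $\mathbf B$ has columns $B_{\cdot,j}$, spectral norm $\|\mathbf B\|$ and singular values $s_1(\mathbf B)\ge s_2(\mathbf B)\ge\cdots$, padded with zeros. The average of the columns indexed by $R$ is $B_{\cdot,R}$, and $\mathsf{CH}(\mathbf B)$ is the convex hull of the columns. The distance from a point to a set is $d(x,S)$. Two compact sets have Hausdorff distance at most $\varepsilon$ if every point of either is within $\varepsilon$ of the other.

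### 2.1. Review of LkP and Problem Statement

**Definition 1.** Let $K=\mathsf{CH}(\mathbf M)$, where the $k$ columns of $\mathbf M\in\Re^{d\times k}$ are the vertices of $K$. A data matrix $\mathbf A\in\Re^{d\times n}$ is *generated from LkP* with parameters $\mathbf M,\sigma$ if $\|\mathbf A-\mathbf P\|=\sigma\sqrt n$ for a matrix $\mathbf P$ whose columns lie in $K$.

The problem is to find $k$ from $\mathbf A$ and a parameter $\delta\in(0,1)$, where $\delta n$ is an integer. Let $\mathcal R_\delta$ be the family of subsets of $[n]$ of size $\delta n$. Throughout, we put
$$\eta:=\sigma/\sqrt\delta .$$

### 2.2. Related Literature

The closest work is BKK. The definitions, both algorithms and the upper bound argument (Lemma 3) are taken from there. Subset smoothing and Claim 2 go back to (Bhattacharyya & Kannan, 2020).

Both ingredients of our lower bound have appeared before. BKK finish their proof that the caps are disjoint (their Lemma 7) by noting that two convex weights cannot both exceed $1/2$. Condition (1) below is the Euclidean form of the *robustly simplicial* condition of (Arora et al., 2012), and estimates like (4) are used in separable NMF; see the proof of Lemma 3 in the arXiv version of (Gillis, 2013). Our observation is that these two facts, applied directly to the chosen columns, give the entire lower bound.

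Later work concerns finding the vertices. (Bakshi et al., 2021) give a faster algorithm for a latent simplex with known $k$. (Bhattacharyya et al., 2024) use random separating hyperplanes to learn polytopes satisfying (1). Their noise bound involves the diameter of $K$, which plays no role in Theorem 1.

## 3. Finding the number of vertices of LkP from data: A counting approach

### 3.1. Interpolative Convex Rank and subset smoothing

**Definition 2.** $\mathrm{ICR}(\varepsilon,\mathbf C)$ is the smallest size of a non-empty set of columns of $\mathbf C$ whose convex hull has Hausdorff distance at most $\varepsilon$ from $\mathsf{CH}(\mathbf C)$.

**Definition 3.** The *subset smoothed data matrix* $\widetilde{\mathbf A}$ has the columns $A_{\cdot,R}$, $R\in\mathcal R_\delta$.

### 3.2. Recovering the number of vertices from ICR

**Theorem 1.** *Let $\mathbf A$ be generated from LkP. Suppose that for every $\ell\in[k]$,*
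$$d\big(M_{\cdot,\ell},\ \mathsf{CH}(\{M_{\cdot,\ell'}:\ell'\ne\ell\})\big)\ge\Delta, \tag{1}$$
*and that there is a set $S_\ell\in\mathcal R_\delta$ with*
$$|M_{\cdot,\ell}-P_{\cdot,S_\ell}|\le\zeta. \tag{2}$$
*Put $\beta=2\eta+\zeta$. Then*
$$\mathrm{ICR}(\varepsilon,\widetilde{\mathbf A})=k\qquad\text{whenever}\qquad\beta\le\varepsilon<\Delta/2-\beta .$$
*In particular, under the assumptions of BKK, namely $\Delta=7\rho$, $\zeta=\rho/30$ and $\sigma/\sqrt\delta\le\rho/36$ for some $\rho>0$, we have $\mathrm{ICR}(\rho/3,\widetilde{\mathbf A})=k$.*

*Proof.* Lemmas 3 and 4 give the two inequalities. Under the assumptions of BKK we have $\beta\le4\rho/45$, so $\beta\le\rho/3<\rho/2-\beta$. □

**Remarks:** The last computation needs only $\Delta\ge\rho$. The polytope need not be a simplex. A point of $K$ may therefore have many representations as a convex combination of the vertices, and any one of them may be used below.

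### 3.3. Upper Bound Proof

**Claim 2.** *If $x\in\Re^n$ is a probability vector with entries at most $1/(\delta n)$, then $|\mathbf Ax-\mathbf Px|\le\eta$. In particular, $|A_{\cdot,R}-P_{\cdot,R}|\le\eta$ for all $R\in\mathcal R_\delta$.*

*Proof.* We have $|x|^2\le1/(\delta n)$ and $\|\mathbf A-\mathbf P\|=\sigma\sqrt n$. □

Together with (2), the claim gives
$$|A_{\cdot,S_\ell}-M_{\cdot,\ell}|\le\eta+\zeta\qquad\text{for all }\ell\in[k]. \tag{3}$$

**Lemma 3.** *If $\varepsilon\ge\beta$, then $\mathrm{ICR}(\varepsilon,\widetilde{\mathbf A})\le k$.*

*Proof.* For $R\in\mathcal R_\delta$, write $P_{\cdot,R}=\mathbf Mw$ with $w$ a probability vector. By Claim 2 and (3), $A_{\cdot,R}$ is within $\beta$ of $\sum_\ell w_\ell A_{\cdot,S_\ell}$. Taking convex combinations, every point of $\mathsf{CH}(\widetilde{\mathbf A})$ is within $\beta$ of its subset $\mathsf{CH}(\{A_{\cdot,S_1},\dots,A_{\cdot,S_k}\})$. □

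### 3.4. Lower Bound Proof

**Lemma 4.** *If $\varepsilon<\Delta/2-\beta$, then $\mathrm{ICR}(\varepsilon,\widetilde{\mathbf A})\ge k$.*

*Proof.* Take columns $A_{\cdot,R_1},\dots,A_{\cdot,R_m}$ with $m<k$, and write $P_{\cdot,R_i}=\mathbf Mw^{(i)}$ with probability vectors $w^{(i)}$. Each $w^{(i)}$ has at most one entry above $1/2$. Since $m<k$, some $\ell\in[k]$ has $w^{(i)}_\ell\le1/2$ for all $i$.

Let $x=\sum_i\lambda_iA_{\cdot,R_i}$ be any convex combination of the chosen columns, and put $w=\sum_i\lambda_iw^{(i)}$. Then $w_\ell\le1/2$, and $|x-\mathbf Mw|\le\eta$ by Claim 2. Write $\mathbf Mw=w_\ell M_{\cdot,\ell}+(1-w_\ell)q$, with $q$ in the convex hull of the other vertices. By (1),
$$|M_{\cdot,\ell}-\mathbf Mw|=(1-w_\ell)\,|M_{\cdot,\ell}-q|\ge\Delta/2. \tag{4}$$
Now (3) gives $|A_{\cdot,S_\ell}-x|\ge\Delta/2-\beta>\varepsilon$. So the column $A_{\cdot,S_\ell}$ of $\widetilde{\mathbf A}$ is farther than $\varepsilon$ from the hull of the chosen columns. □

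This completes the proof of Theorem 1.

**Remarks:** BKK also prove a lower bound for points that need not be columns of $\widetilde{\mathbf A}$ (their Theorem 5). The same argument covers it. Given fewer than $k$ points, each within $\rho$ of $K$, use their nearest points in $K$ in place of the $P_{\cdot,R_i}$. Then (4) puts some vertex at distance at least $\Delta/2-\rho$ from their hull, and this exceeds $\rho$ once $\Delta>4\rho$. Supplement B shows that the coefficient $1/2$ in Theorem 1 cannot be increased.

## 4. Algorithm for finding the number of vertices of the latent polytope

The matrix $\widetilde{\mathbf A}$ is too large to write down. Under stronger assumptions, BKK compute $k$ in polynomial time from one convex quadratic program and the singular values of $\mathbf A$.

> **Algorithm 1** (BKK). Input: $\mathbf A,\delta$.
>
> 1. Let $\mathsf{opt}$ be the minimum of $|\mathbf Ax|$ over probability vectors $x$ with entries at most $1/(\delta n)$.
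> 2. Output the largest $r$ with $s_r(\mathbf A)/\sqrt n\ge\tau$, where $\tau:=\delta^2\mathsf{opt}/8$.

The factor $\sqrt n$ is as in Theorem 14 of BKK; their pseudocode omits it.

**Theorem 5.** *Let $\mathbf A$ be generated from LkP, with $\mathbf M$ non-negative and $\mu:=\min_\ell|M_{\cdot,\ell}|>0$. Suppose that for every $\ell\in[k]$,*
$$d\big(M_{\cdot,\ell},\ \mathrm{Span}\{M_{\cdot,\ell'}:\ell'\ne\ell\}\big)\ge\delta|M_{\cdot,\ell}|, \tag{5}$$
$$\text{some }S_\ell\in\mathcal R_\delta\text{ has }|M_{\cdot,\ell}-P_{\cdot,j}|\le4\eta\text{ for all }j\in S_\ell, \tag{6}$$
*and that*
$$\sigma\le\delta^3\mu/20. \tag{7}$$
*Then Algorithm 1 outputs $k$.*

BKK take $\sigma>0$, so in their setting $\mu>0$ follows from (7).

### 4.1. Proof of Theorem 5

We use two textbook facts. First, $s_k(\mathbf A)\ge c$ if $|\mathbf Ay|\ge c|y|$ on some $k$-dimensional subspace. Second, $s_{k+1}(\mathbf A)$ is the spectral distance from $\mathbf A$ to the matrices of rank at most $k$. This distance is attained by projecting the columns onto the span of the top $k$ left singular vectors.

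Applying (5) at a coordinate of $x$ of largest absolute value gives
$$|\mathbf Mx|\ge\delta\mu\|x\|_\infty\qquad\text{for all }x\in\Re^k. \tag{8}$$
Condition (7) says that $\eta\le\delta^{5/2}\mu/20$. Distinct vertices are thus at least $\delta\mu>8\eta$ apart, so the sets $S_\ell$ are disjoint and $k\le1/\delta$. Also, (3) holds with $\zeta=4\eta$, that is, $|A_{\cdot,S_\ell}-M_{\cdot,\ell}|\le5\eta$.

*The threshold.* Averaging over the set $S_\ell$ of a shortest vertex shows that $\mathsf{opt}\le\mu+5\eta\le2\mu$. For any feasible $x$, write $\mathbf Px=\mathbf Mw$ with $w$ a probability vector. Since $\mathbf M$ is non-negative, $|\mathbf Mw|^2\ge\mu^2|w|^2\ge\mu^2/k\ge\delta\mu^2$. Claim 2 gives $\mathsf{opt}\ge\sqrt\delta\,\mu-\eta\ge\delta\mu/2$. Hence
$$\delta^3\mu/16\le\tau\le\delta^2\mu/4 .$$

*The singular values.* The matrix $\mathbf P$ has rank at most $k$, so $s_{k+1}(\mathbf A)/\sqrt n\le\sigma<\tau$ by (7).

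For $x\in\Re^k$, let $y\in\Re^n$ equal $x_\ell/(\delta n)$ on $S_\ell$, for each $\ell$, and zero elsewhere. These vectors $y$ form a $k$-dimensional subspace, and $|x|=\sqrt{\delta n}\,|y|$. Using (8), $5k\eta\le\delta\mu/4$ and $\|x\|_\infty\ge|x|/\sqrt k\ge\sqrt\delta\,|x|$, we get
$$|\mathbf Ay|=\Big|\sum_\ell x_\ell A_{\cdot,S_\ell}\Big|\ge(\delta\mu-5k\eta)\|x\|_\infty\ge\tfrac34\delta^2\mu\sqrt n\,|y| .$$
So $s_k(\mathbf A)/\sqrt n>\tau$, and the output is $k$. □

### 4.2. Non-negative matrix factorization with unknown inner dimension

In approximate NMF we have $\mathbf P=\mathbf M\mathbf W$, where $\mathbf M$ is non-negative and the columns of $\mathbf W$ are probability vectors. The inner dimension is $k$. Let $D=\max_\ell|M_{\cdot,\ell}|$. BKK replace (5) by the following assumption, given in full as (13) and (14) in their supplement.

**Dominant Features.** There are disjoint non-empty sets $T_1,\dots,T_k\subseteq[d]$ such that, for all $\ell$, the sum $c_\ell:=\sum_{i\in T_\ell}M_{i,\ell}$ satisfies
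$$c_\ell\ge4\sum_{i\in T_\ell}\sum_{\ell'\ne\ell}M_{i,\ell'}\qquad\text{and}\qquad c_\ell\ge8\delta D\sqrt{|T_\ell|}.$$

**Lemma 6.** *If $\mathbf M$ is non-negative and has Dominant Features, then $|\mathbf Mx|\ge\delta D\|x\|_\infty$ for all $x$. In particular, (5) holds.*

*Proof.* Choose $\ell$ with $|x_\ell|=\|x\|_\infty$. By Cauchy–Schwarz,
$$\sqrt{|T_\ell|}\,|\mathbf Mx|\ge\Big|\sum_{i\in T_\ell}(\mathbf Mx)_i\Big|\ge\tfrac34c_\ell\|x\|_\infty\ge6\delta D\sqrt{|T_\ell|}\,\|x\|_\infty .$$
To obtain (5) for a given vertex, apply the bound to all $x$ whose coordinate at that vertex is 1. □

> **Algorithm 2** (BKK). Input: $\mathbf A,\delta,k$.
>
> 1. Let $V$ be the span of the top $k$ left singular vectors of $\mathbf A$. Project the columns of $\mathbf A$ onto $V$ to get $\hat{\mathbf A}$.
> 2. For $r=0,\dots,k-1$: let $U_r$ be the subspace of $V$ orthogonal to $\hat A_{\cdot,R_1},\dots,\hat A_{\cdot,R_r}$. Draw a uniform unit vector $u\in U_r$, and choose $R_{r+1}\in\mathcal R_\delta$ to maximize $|u\cdot\hat A_{\cdot,R}|$.
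> 3. Output $\hat A_{\cdot,R_1},\dots,\hat A_{\cdot,R_k}$.

Each maximization amounts to sorting the $n$ numbers $u\cdot\hat A_{\cdot,j}$.

**Theorem 7.** *Let $\mathbf A$ be generated from LkP. Suppose that $\mathbf M$ is non-negative with $\mu>0$, and that Dominant Features, (6) and (7) hold. Then Algorithm 1 outputs $k$. For every $p\in(0,1)$, with probability at least $1-p$, the outputs of Algorithm 2 can be matched one-to-one with the vertices of $K$ so that each matched pair is at distance*
$$O\!\left(\frac{k^{3.5}\,\sigma}{p\,\delta^{1.5}}\right).$$

The first assertion follows from Lemma 6 and Theorem 5. The second is proved in Supplement A. The analysis of BKK allows failure probability $1/(10k^{1.5})$ in each of the $k$ rounds. The corresponding choice $p=1/(10\sqrt k)$ gives their error bound $O(k^4\sigma/\delta^{1.5})$.

## 5. Conclusions

The ICR of the smoothed data equals $k$ because each vertex must receive a majority of the weight of some chosen column, and no column can give a majority to two vertices. The two algorithmic results also have short proofs, based on a lower bound for $|\mathbf Mx|$ in terms of $\|x\|_\infty$.

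# Supplementary Material

## A. Analysis of Algorithm 2

We keep the outline of BKK: a random direction favours one new vertex by a margin, so the maximizer puts almost all of its weight on that vertex. Our induction tracks these weights, where theirs tracks distances. This removes the need for the stronger noise bound. We also work with a basis of $V$ made of smoothed data points, which avoids their comparison of subspaces.

Put
$$\Delta=\delta D,\qquad\gamma=\frac{p\Delta}{6k^{2.5}},\qquad\theta=\frac{32\eta}{\gamma}.$$
Then $\eta\le\theta\Delta/192$ and $k\theta D=192\,k^{3.5}\sigma/(p\delta^{1.5})$. It is therefore enough to prove an error bound of $O(k\theta D)$.

Since $\|\hat{\mathbf A}-\mathbf A\|=s_{k+1}(\mathbf A)\le\sigma\sqrt n$, we have $\|\hat{\mathbf A}-\mathbf P\|\le2\sigma\sqrt n$. The proof of Claim 2 and condition (6) give, for all $R\in\mathcal R_\delta$ and $j\in[k]$,
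$$|\hat A_{\cdot,R}-P_{\cdot,R}|\le2\eta,\qquad|\hat A_{\cdot,S_j}-M_{\cdot,j}|\le6\eta. \tag{9}$$
Every output is thus within $2D+2\eta$ of every vertex, so any matching works if $k\theta>1/4$. Assume from now on that $k\theta\le1/4$. Then $\eta\le\gamma/128$ and $6k\eta\le\Delta/4$.

Say that a point $b$ *represents* $\ell$ if $|b-\mathbf Mw|\le6\eta$ for some probability vector $w$ with $w_\ell\ge1-\theta$. Such a point is within $6\eta+2\theta D=O(\theta D)$ of $M_{\cdot,\ell}$.

Condition on the first $r<k$ rounds. Suppose that their outputs $b_1,\dots,b_r$ represent distinct indices, which we rename $1,\dots,r$. We show that, with probability at least $1-p/k$, the next output represents some $\ell>r$. A union bound over the rounds then proves the theorem.

For $j>r$ put $b_j=\hat A_{\cdot,S_j}$. By (9), each of $b_1,\dots,b_k\in V$ represents its own index.

**Claim 8.** *Each $b_\ell$ is at distance at least $\Delta/2$ from the span of the other $b_j$. In particular, $b_1,\dots,b_k$ is a basis of $V$.*

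*Proof.* The matrix with columns $b_j$ has the form $\mathbf M(\mathbf I+\mathbf F)+\mathbf E$. Here the entries of $\mathbf F$ have absolute value at most $\theta$, and the columns of $\mathbf E$ have length at most $6\eta$. By Lemma 6,
$$\Big|\sum_jx_jb_j\Big|\ge\big(\Delta(1-k\theta)-6k\eta\big)\|x\|_\infty\ge\frac\Delta2\|x\|_\infty .$$
Apply this to all $x$ with $x_\ell=1$. □

Let $\mathrm{gap}(v)$ be the largest of the $k$ numbers $|v\cdot b_j|$ minus the second largest, the latter being 0 if $k=1$. The next proof uses the conditioning idea of the Isolation Lemma (Mulmuley et al., 1987; Beier & Vöcking, 2004).

**Claim 9.** *For a uniform unit vector $u\in U_r$, $\Pr[\mathrm{gap}(u)<\gamma]\le p/k$.*

*Proof.* Write $u=g/|g|$, with $g$ a standard Gaussian vector in $U_r$. Fix $\ell>r$, and let $y\in V$ be a unit vector orthogonal to all $b_j$ with $j\ne\ell$. Then $y\in U_r$, and $|y\cdot b_\ell|\ge\Delta/2$ by Claim 8.

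Condition on the component of $g$ orthogonal to $y$. This fixes $m=\max_{j\ne\ell}|g\cdot b_j|$. It leaves $g\cdot b_\ell$ Gaussian with standard deviation at least $\Delta/2$, hence with density at most $1/\Delta$. So $\Pr[m\le|g\cdot b_\ell|<m+t]\le2t/\Delta$ for every $t>0$. Since $g\cdot b_j=0$ for $j\le r$, the largest $|g\cdot b_j|$ is attained at some $\ell>r$. Summing over $\ell$ gives $\Pr[\mathrm{gap}(g)<t]\le2kt/\Delta$.

Finally, $u$ is independent of $|g|$, and $\Pr[|g|^2\le2k]\ge1/2$ by Markov's inequality. Therefore
$$\Pr[\mathrm{gap}(u)<\gamma]\le2\Pr\big[\mathrm{gap}(g)<\gamma\sqrt{2k}\big]\le\frac{4\sqrt2\,k^{1.5}\gamma}{\Delta}\le\frac pk .\qquad\square$$

**Claim 10.** *If $\mathrm{gap}(u)\ge\gamma$, then $\hat A_{\cdot,R_{r+1}}$ represents some $\ell>r$.*

*Proof.* Let $\ell$ maximize $|u\cdot b_\ell|$. This maximum is at least $\gamma$, so $\ell>r$. Put $h=\max_j|u\cdot M_{\cdot,j}|$. By (9), $h\ge|u\cdot b_\ell|-6\eta\ge\gamma-6\eta$. Consider any $j\ne\ell$.

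- If $j>r$, then $|u\cdot M_{\cdot,j}|\le|u\cdot b_\ell|-\gamma+6\eta\le h-\gamma+12\eta$.
- If $j\le r$, then $u\cdot b_j=0$ and $b_j$ represents $j$. So $|u\cdot M_{\cdot,j}|\le6\eta+2\theta h\le6\eta+h/2\le h-\gamma/2+9\eta$.

Since $\eta\le\gamma/128$, both cases give $|u\cdot M_{\cdot,j}|\le h-\gamma/4$.

Write $P_{\cdot,R_{r+1}}=\mathbf Mw$ with $w$ a probability vector. Each of $S_1,\dots,S_k$ is a candidate in the maximization that defines $R_{r+1}$. Hence (9) gives
$$h-6\eta\le|u\cdot\hat A_{\cdot,R_{r+1}}|\le2\eta+\sum_jw_j|u\cdot M_{\cdot,j}|\le2\eta+h-(1-w_\ell)\frac\gamma4 .$$
Thus $1-w_\ell\le32\eta/\gamma=\theta$. As $|\hat A_{\cdot,R_{r+1}}-\mathbf Mw|\le2\eta$, the new output represents $\ell$. □

Claims 9 and 10 complete the induction and the proof of Theorem 7.

## B. The coefficient 1/2 in Theorem 1 is optimal

Let $K$ be a regular $k$-gon, $k\ge3$, with vertices $v_0,\dots,v_{k-1}$ and indices taken modulo $k$. Condition (1) holds with $\Delta=|v_i-(v_{i-1}+v_{i+1})/2|$. Put
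$$q_i=v_i+\tfrac{i}{k-1}(v_{i+1}-v_i),\qquad 0\le i\le k-1 .$$
These are only $k-1$ distinct points, because $q_{k-1}=q_0=v_0$.

For $1\le i\le k-1$, let $a=(k-i)/(k-1)$ and $b=i/(k-1)$. The convex combination $(bq_{i-1}+aq_i)/(a+b)$ is at distance
$$\frac{2ab}{a+b}\,\Delta\le\frac{a+b}{2}\,\Delta=\frac{k}{k-1}\cdot\frac\Delta2$$
from $v_i$. Let the columns of $\mathbf A=\mathbf P$ be all the points $v_i$ and $q_i$, and take $\delta=1/n$. Then $\beta=0$, while $\mathrm{ICR}(\varepsilon,\widetilde{\mathbf A})\le k-1$ for $\varepsilon=\frac{k}{k-1}\cdot\frac\Delta2$. Letting $k$ grow shows that no larger constant can replace $1/2$.
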